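# Reversibility of the maximum curvature step along geodesics in nonlinear least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chavent's maximum curvature step is built so that a line search never overtakes the first stationary point of the residual. We ask whether one iterate can overtake another, that is, whether two starting points can have the same successor. We assume that the residual map is a smooth immersion with complete induced metric, that the step is computed from a strict a priori lower bound on the radius of curvature, and that exact geodesics are followed in the Gauss-Newton direction. The iteration is then a *homeomorphism* of the parameter space, in every dimension and for residuals of any size.

For a constant bound, we determine all continuous step rules, depending on finitely many derivatives of the search path, that are injective on every such problem. The maximum curvature step is the largest of them. For proper residual maps, the basin of a local minimizer that is an isolated stationary point is homeomorphic to $\mathbb R^n$, and strict saddles attract a set of Hausdorff dimension at most $n-1$.

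**Key-words:** least squares, Gauss-Newton, curvature, geodesic, injectivity, basin of attraction.

## 1 Introduction

Our subject is the problem

$$(\mathcal{LS})\qquad \text{minimize } f(x)=\tfrac12\|F(x)\|^2 \text{ over } M,$$

where $M$ is $\mathbb R^n$, or any connected $n$-manifold without boundary, and $F:M\to\mathbb R^q$ is smooth with injective Jacobian $J$. We give $M$ the metric $\|Jw\|$, write $d$ for its distance, and identify a tangent vector $w$ with $Jw$.

Set $r=\|F\|$, and let $\xi$ and $\eta$ be the norms of the tangential and normal parts of $F$. The tangential part is $\operatorname{grad} f$, and $-\operatorname{grad} f$ is the Gauss-Newton direction. On the set $M_*=\{\xi>0\}$ of nonstationary points we put

$$v=-\operatorname{grad} f/\xi,\qquad \gamma_x(s)=\exp_x(s\,v(x)).$$

Let $\mathrm{II}$ be the second fundamental form, and $k(x)=\max_{\|w\|=1}\|\mathrm{II}(w,w)\|$. Our hypothesis is

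$$(\mathrm H)\qquad M \text{ is complete, and } k(x)<1/R(r(x))\text{ for all }x\in M,$$

where $R:[0,\infty)\to(0,\infty)$ is a given smooth nonincreasing function, possibly constant. If $F$ is proper, (H) holds for a suitable $R$, because the sublevel sets of $r$ are compact. This includes every smooth Tikhonov problem $F(x)=(\Phi(x)-b,\epsilon x)$ on $\mathbb R^n$ with $\epsilon>0$.

Chavent [2] proved that a descending path with curvature at most $1/\rho$ meets no stationary point of the residual before the arclength

$$m(\xi,\eta,\rho)=\rho\arctan\frac{\xi}{\rho+\eta}.\tag{1}$$

He proposed to advance by this amount along a geodesic. With $\nu_M=m(\xi,\eta,R(r))$, this gives the iteration

$$T(x)=\gamma_x(\nu_M(x))\ \text{ on }M_*,\qquad T(x)=x\ \text{ elsewhere}.\tag{2}$$

His analysis concerns one path at a time. We ask how the paths from different points interact: *can $x$ be recovered from $T(x)$?* There are two reasons for doubt. The step varies with $x$, and geodesics may focus.

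In section 2 we identify the step rules that preserve the order of points on one path. Section 3 contains the main argument. It shows that the points whose geodesics reach a given point within the step form a single curve, along which $(\xi,\eta)$ evolves exactly as on a plane path with bounded curvature.

In section 4 we deduce that $T$ is a homeomorphism. For constant $R$ we describe its inverse and classify the continuous finite-order rules that are always injective. We also give a condition under which injectivity fails when straight lines replace geodesics. Section 5 treats basins of attraction for proper $F$.

The closest earlier results concern steps that do not depend on the point. If $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, the map $x\mapsto x-\alpha\nabla f(x)$ is a diffeomorphism for $0<\alpha<1/L$, which is the basis of saddle avoidance in [4, 5]. Muşat and Boumal [8] study the differential of the geodesic version by comparison geometry. They obtain saddle avoidance for $\alpha<1/L$ on Hadamard manifolds, and on a shorter interval in positive curvature. Their results on line searches and variable steps [8, 9] use the weaker property that preimages of null sets are null. Geodesic corrections for least squares are developed in [12, 6]. We know of no earlier global injectivity theorem for the step (1), and no classification of injective step rules.

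## 2 Order preserving steps along a path with bounded curvature

Let $p$ be a smooth path in $\mathbb R^q$, parameterized by arclength $\nu$. Its *state* is the pair

$$\xi=-\langle p,p'\rangle,\qquad \eta=\|p+\xi p'\|,$$

so that $r^2=\|p\|^2=\xi^2+\eta^2$. The path is *descending* if $\xi>0$. For $x\in M_*$, the initial state of $F\circ\gamma_x$ is $(\xi(x),\eta(x))$.

A *trajectory with control $\chi$* is a locally Lipschitz pair $\xi>0$, $\eta\ge0$ such that

$$\xi'=-1-\chi\eta,\qquad \eta'=\chi\xi\qquad\text{a.e.}\tag{3}$$

Along a trajectory $(r^2)'=-2\xi<0$. System (3) is the reduction of [2, Proposition 2.1], written with arclength as the variable.

**Proposition 2.1**

1. *The state of a smooth descending path is a trajectory with $|\chi|\le\|p''\|$.*
2. *Let $\chi$ be smooth and let $(\xi,\eta)$ solve (3), with $\eta$ of any sign. Then $(\xi,|\eta|)$ is the state of a smooth plane path with curvature $|\chi|$.*
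3. *Along a trajectory, writing $R=R(r)$,*
$$\frac{d}{d\nu}(\nu+\nu_M)\ \ge\ (1-R\chi)\,\frac{r^2+R\eta}{\xi^2+(R+\eta)^2}\qquad\text{a.e.},\tag{4}$$
*with equality if $R$ is constant.*

**Proof:** 1. Since $p''\perp p'$, we can write $\langle p,p''\rangle=\chi\eta$ with $|\chi|\le\|p''\|$, taking $\chi=0$ where $\eta=0$. This gives the first equation. Where $\eta>0$, the second follows from $(\xi^2+\eta^2)'=-2\xi$. The nonnegative Lipschitz function $\eta$ has zero derivative a.e. on its zero set, so the equation holds there too.

2. Take an orthonormal frame of the plane with $e_1'=\chi e_2$ and $e_2'=-\chi e_1$. Then $p=-\xi e_1+\eta e_2$ satisfies $p'=e_1$.

3. Put $D=\xi^2+(\rho+\eta)^2$ and $\theta=m/\rho$. For $\xi>0$,

$$m_\xi=\frac{\rho(\rho+\eta)}D,\qquad m_\eta=-\frac{\rho\xi}D,\qquad m_\rho=\theta-\frac{\rho\xi}{D}\ge\theta-\sin\theta\cos\theta>0.\tag{5}$$

It follows that

$$1+m_\xi\xi'+m_\eta\eta'=(1-\rho\chi)(r^2+\rho\eta)/D.$$

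The remaining term $m_\rho R'(r)\,r'$ is nonnegative, and vanishes for constant $R$. ■

Let $\sigma:[0,\infty)^2\to[0,\infty)$ be continuous, with $\sigma(0,\eta)=0$. We call $\sigma$ *order preserving* if $\nu+\sigma(\xi,\eta)$ increases strictly along every smooth descending plane path with curvature less than $1/R(r)$. By (4), $\nu_M$ is order preserving.

**Proposition 2.2** *Let $\sigma$ be order preserving. Consider a trajectory on a compact interval whose control is smooth on $\{\eta>0\}$ and satisfies $|\chi|\le c/R(r)$ for some $c<1$. Then $\nu+\sigma$ increases strictly along it.*

**Proof:** Mollify $\chi$ to get smooth $\chi_j\to\chi$ in $L^1$, and solve the linear system (3) with control $\chi_j$ and the same initial value. By Gronwall's lemma the solutions $(\xi_j,\eta_j)$ converge uniformly to $(\xi,\eta)$. For large $j$ we have $\xi_j>0$ and, by uniform continuity, $|\chi_j|<1/R(r_j)$. By proposition 2.1, $\nu+\sigma(\xi_j,|\eta_j|)$ increases. Hence $\nu+\sigma(\xi,\eta)$ is nondecreasing.

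Suppose that it is constant on an interval. On some subinterval, either $\eta>0$, or $\eta\equiv0$ and $\chi=0$ a.e. In both cases the trajectory is there the state of a smooth plane path with curvature less than $1/R(r)$. This contradicts the hypothesis on $\sigma$. ■

**Proposition 2.3** *Let $R$ be constant.*

1. *Every order preserving $\sigma$ satisfies $\sigma\le\nu_M$.*
2. *Every order preserving $\sigma$ of class $C^1$ satisfies*
$$\sigma_\xi+\frac1R\,|\xi\sigma_\eta-\eta\sigma_\xi|\le1.\tag{6}$$
*Conversely, a $C^1$ function $\sigma\ge0$ with $\sigma(0,\eta)=0$ is order preserving if (6) holds and $\sigma_\xi<1$ for $\xi>0$.*

**Proof:** Fix $\rho>R$ and solve (3) from $(\xi_0,\eta_0)$, $\xi_0>0$, with $\chi\equiv1/\rho$. By the equality case of (4), $\nu+m(\xi,\eta,\rho)$ is constant while $\xi>0$. So $\xi$ first vanishes at $\nu=m(\xi_0,\eta_0,\rho)$, and $\sigma$ vanishes there. Monotonicity gives $\sigma(\xi_0,\eta_0)\le m(\xi_0,\eta_0,\rho)$. Letting $\rho\downarrow R$ proves part 1.

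For part 2, (3) gives

$$(\nu+\sigma)'=1-\sigma_\xi+\chi\,(\xi\sigma_\eta-\eta\sigma_\xi).$$

This is nonnegative for all $|\chi|<1/R$ exactly when (6) holds. In that case it is at least $(1-\sigma_\xi)(1-R|\chi|)$. ■

**Remark** The step $\nu_M$ gives equality in (6). This equality is the Hamilton-Jacobi equation for the least time needed to reach $\xi=0$ under (3) with $|\chi|\le1/R$. See [11] for such equations in curvature constrained motion.

## 3 The geodesics which reach a given point

We assume (H) from now on, and set

$$E(x,s)=\gamma_x(s),\qquad \Omega=\{(x,s):\ x\in M_*,\ 0\le s\le\nu_M(x)\}.$$

Our aim is to describe the fibres of $E$ in $\Omega$. The facts used on Jacobi fields and submanifolds can be found in [3].

We first recall Chavent's descent property, in the form needed for variable $R$:

$$r\text{ decreases strictly along }\gamma_x|_{[0,\nu_M(x)]}.\tag{7}$$

Indeed, $F\circ\gamma_x$ has curvature at most $k<1/R(r)$. By (4), $\nu+\nu_M$, evaluated on the state of this path, increases as long as the path descends. At a first stationary point $\bar\nu$ it equals $\bar\nu$, so $\bar\nu>\nu_M(x)$.

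Let $\mathcal O$ be the set of $(x,s)\in M_*\times[0,\infty)$ for which some $\rho>0$ satisfies

$$s<m(\xi(x),\eta(x),\rho),\qquad k<1/\rho\ \text{ on }\gamma_x([0,s]).\tag{8}$$

This set is relatively open. It contains $\Omega$: by (5), (7) and the monotonicity of $R$, one can take $\rho$ slightly larger than $R(r(x))$.

Define a symmetric operator $A$ on $T_xM$ by $\langle Aw,w'\rangle=\langle \mathrm{II}(w,w'),F\rangle$. Then $\operatorname{Hess}f=I+A$ and $\|A\|\le k\eta$. Let $P$ be the projection of $T_xM$ onto $v^\perp$. Differentiating $\operatorname{grad}f=-\xi v$ gives

$$d\xi(w)=-\langle w+Aw,v\rangle,\qquad \nabla_wv=-P(w+Aw)/\xi.\tag{9}$$

**Proposition 3.1** *Let $(x,s)\in\mathcal O$ and $dE_{(x,s)}(w,\tau)=0$. Then*

$$\langle w,v\rangle=-\tau,\qquad |\langle Aw,v\rangle|\le k(x)\,\eta(x)\,|\tau|.\tag{10}$$

*Moreover, $\tau=0$ implies $w=0$.*

The obvious bound for $\langle Aw,v\rangle$ has $\|w\|$ in place of $|\tau|$. The improvement is what makes the problem one-dimensional.

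**Proof:** We have $dE(w,\tau)=Y(s)+\tau\gamma_x'(s)$, where $Y$ is the Jacobi field with $Y(0)=w$ and $Y'(0)=\nabla_wv$. Since $Y'(0)\perp v$, the tangential component of $Y$ is constant. Hence $\langle w,v\rangle=-\tau$, and the normal component $N$ of $Y$ satisfies

$$N(0)=Pw,\qquad N'(0)=-P(w+Aw)/\xi,\qquad N(s)=0.$$

If $Pw=0$, then $w=-\tau v$ and all the claims follow.

Suppose $Pw\ne0$. Let $s_1\in(0,s]$ be the first zero of $\varphi=\|N\|$, and take $\rho$ as in (8), so that $s_1<\pi\rho/2$. By the Gauss equation, the sectional curvatures along $\gamma_x([0,s])$ are at most $k^2<\rho^{-2}$. The Jacobi equation and the Cauchy-Schwarz inequality then give $\varphi''\ge-\varphi/\rho^2$ on $[0,s_1)$.

Put $\psi(t)=\sin((s_1-t)/\rho)$. The function $\varphi'\psi-\varphi\psi'$ is nondecreasing on $[0,s_1)$, and it tends to $0$ at $s_1$ because $|\varphi'|\le\|N'\|$. It is therefore nonpositive at $0$. Together with (8), this yields

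$$\frac{\varphi'(0)}{\varphi(0)}\le-\frac1\rho\cot\frac{s_1}\rho<-\frac{\rho+\eta}{\rho\,\xi}.$$

On the other hand, the initial conditions give

$$\frac{\varphi'(0)}{\varphi(0)}=-\frac1\xi\Big(1+\frac{\langle Aw,Pw\rangle}{\|Pw\|^2}\Big).$$

Thus $\langle Aw,Pw\rangle>(\eta/\rho)\|Pw\|^2$, and so $\|PAw\|>k\eta\|Pw\|$. Since $\|Aw\|^2\le k^2\eta^2(\tau^2+\|Pw\|^2)$, we obtain

$$\langle Aw,v\rangle^2=\|Aw\|^2-\|PAw\|^2<k^2\eta^2\tau^2.$$

This proves (10) and forces $\tau\neq0$. ■

The partial differential $\partial_xE$ is thus invertible on $\mathcal O$, and we can consider there the smooth differential equation

$$x'(s)=W(x(s),s),\qquad W=-(\partial_xE)^{-1}\partial_sE.\tag{11}$$

Along its solutions, $E(x(s),s)$ is constant.

**Proposition 3.2** *Let $x(s)$ solve (11) in $\mathcal O$. As a function of $\nu=-s$, the pair $(\xi(x(s)),\eta(x(s)))$ is a trajectory. Its control is smooth on $\{\eta>0\}$ and satisfies $|\chi|\le k(x(s))$.*

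**Proof:** Apply (10) with $w=x'(s)$ and $\tau=1$. We may write $\langle Aw,v\rangle=-\chi\eta$ with $|\chi|\le k$, taking $\chi=0$ where $\eta=0$. By (9),

$$\frac{d\xi}{ds}=1+\chi\eta,\qquad \frac{d(r^2)}{ds}=-2\xi\langle v,w\rangle=2\xi.$$

The function $\eta$ is locally Lipschitz, being the norm of a smooth vector. Its equation follows as in proposition 2.1. ■

**Theorem 3.3** *We have $E(\Omega)=M_*$. For each $z\in M_*$ there are $\ell(z)>0$ and a solution $x_z$ of (11) with $x_z(0)=z$, such that*

$$\Omega\cap E^{-1}(z)=\{(x_z(s),s):0\le s\le\ell(z)\},\qquad \nu_M(x_z(\ell(z)))=\ell(z).\tag{12}$$

**Proof:** Let $(x_1,s_1)\in\Omega$ and $z=E(x_1,s_1)$. Let $x(s)$, $s\in\mathcal I$, be the maximal solution of (11) in $\mathcal O$ through this point. By proposition 3.2 and (4), the function

$$h(s)=s-\nu_M(x(s))$$

is strictly increasing on $\mathcal I$. We have $h(s_1)\le0$, with strict inequality if $s_1=0$. So there is $s_2>0$ in $\mathcal I$ with $h(s_2)<0$.

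Consider the interval $\mathcal I_-=\{h\le0\}$. On it, $\nu_M(x(s))\ge-h(s_2)$ for $s\le s_2$, and $\nu_M(x(s))\ge s_2$ for $s\ge s_2$. Also $d(x(s),z)\le s\le\pi R(0)/2$. The graph of the solution over $\mathcal I_-$ therefore lies in

$$\{(x,s):\ d(x,z)\le\pi R(0)/2,\quad 0\le s\le\nu_M(x),\quad \nu_M(x)\ge\delta\}$$

for some $\delta>0$. By completeness, this is a compact subset of $\Omega\subset\mathcal O$.

A maximal solution cannot end in a compact subset of $\mathcal O$, except at $s=0$. Hence $\mathcal I_-=[0,\ell]$ with $\ell>0$ and $h(\ell)=0$. Moreover $x(0)=E(x(0),0)=z$, so $z\in M_*$.

We have shown that every point of $\Omega\cap E^{-1}(z)$ lies on the solution through $(z,0)$, which is unique. Since $(z,0)\in\Omega$ for every $z\in M_*$, the theorem follows. ■

## 4 Reversible step rules

### 4.1 The maximum curvature step

Let $T_\sigma$ denote the iteration (2) with $\sigma(\xi,\eta)$ in place of $\nu_M$.

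**Theorem 4.1** *Assume (H). If $\sigma$ is order preserving and $\sigma\le\nu_M$, then $T_\sigma$ is a homeomorphism of $M$ onto $M$. In particular, $T$ is a homeomorphism. Its restriction to $\{F\ne0\}$ is locally bi-Lipschitz.*

**Proof:** Stationary points are fixed, and by theorem 3.3 they have no other preimage. By (12), the preimages of $z\in M_*$ are the points $x_z(s)$, $0\le s\le\ell(z)$, at which

$$s-\sigma(x_z(s))=0.$$

The left side is continuous. It is nonpositive at $0$ and nonnegative at $\ell(z)$, and it increases strictly by propositions 3.2 and 2.2. Hence $T_\sigma$ is bijective.

The map is continuous on $M_*$. It is also continuous at stationary points, since $d(x,T_\sigma x)\le\sigma(x)$. It moves points by at most $\pi R(0)/2$, so it is proper. A proper continuous bijection of $M$ is a homeomorphism.

For the regularity of $T$, write $T(x)=\exp_x(-\alpha\operatorname{grad}f)$, where

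$$\alpha=\frac{R}{R+\eta}\,\Theta\Big(\frac{\xi^2}{(R+\eta)^2}\Big),\qquad \Theta(t)=\frac{\arctan\sqrt t}{\sqrt t},\quad\Theta(0)=1.\tag{13}$$

As $\Theta$ is smooth, $T$ is locally Lipschitz on $M$ and smooth where $\eta>0$. At a stationary point with $F\ne0$ we have $\eta=r>0$ and

$$dT=I-\frac{R}{R+r}\operatorname{Hess}f=\frac{rI-RA}{R+r}.\tag{14}$$

This operator is positive definite by (H), so $T$ is a local diffeomorphism there.

For $z\in M_*$ we have $T^{-1}(z)=x_z(\ell(z))$. Near a given pair $(z_0,\ell(z_0))$, the point $x_z(s)$ depends smoothly on $(z,s)$. The function $s-\nu_M(x_z(s))$ is Lipschitz there, and by (4) its $s$-derivative has a positive lower bound a.e. Its zero $\ell(z)$ is therefore locally Lipschitz in $z$, and so is $T^{-1}$. ■

**Remark** The inequality in (H) must be strict. Along Chavent's worst path, the circle with $\chi\equiv1/R$, the function $\nu+\nu_M$ is constant, and a whole arc is sent to one point.

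For constant $R$, a step can be undone by solving a maximization problem. Its optimal value is the guaranteed residual $\bar r_M=(\xi^2+(R+\eta)^2)^{1/2}-R$ of [2].

**Proposition 4.2** *Let $R$ be constant, let $F(z)\ne0$, and put $\theta(x)=d(x,z)/R$. Then $T^{-1}(z)$ is the unique maximizer of*

$$U=R\cos\theta+\sqrt{r^2-R^2\sin^2\theta}-R$$

*over $C=\{\theta\le\arctan(r/R)\}$. The maximum is $\bar r_M(T^{-1}(z))$.*

**Proof:** The set $C$ is compact and contains $z$ in its interior. On $C$ the square root, which we denote by $S$, is positive, and $(R+U)\cos\theta\ge R$. Let $x$ be a maximizer. If $x=z$, the expansion $U=r+O(\theta^2)$ shows that $z$ is stationary, so $T(x)=z$ and $U=r=\bar r_M$.

Otherwise, let $e$ be the initial unit tangent of a shortest geodesic from $x$ to $z$. As a function of $r$ and $d=R\theta$, $U$ has partial derivatives $U_r=r/S$ and $U_d=-(R+U)\sin\theta/S<0$. We claim that

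$$\operatorname{grad}f(x)=-(R+U)\sin\theta\;e.\tag{15}$$

Suppose first that $r>R\tan\theta$. Near $x$, the function $d(\cdot,z)$ has a smooth upper bound which agrees with it at $x$ and has gradient $-e$ there. Substituting it in $U$ preserves the local maximum, and the first order condition is (15).

Suppose next that $r=R\tan\theta$. Then $(R+U)\sin\theta=r$, so $U_d=-U_r$. The shortest geodesic initially stays in $C$, because $d$ decreases at rate $1$ and $R\arctan(r/R)$ at rate at most $\cos^2\theta$. Maximality gives $\langle\operatorname{grad}r,e\rangle+1\le0$. Since $\|\operatorname{grad}r\|\le1$, we get $\operatorname{grad}r=-e$, which is again (15).

Thus $v=e$ and $\xi=(R+U)\sin\theta$. The definition of $U$ gives

$$r^2=(R+U)^2+R^2-2R(R+U)\cos\theta,$$

whence $R+\eta=(R+U)\cos\theta$. So $\nu_M(x)=R\theta$, $T(x)=z$ and $U=\bar r_M(x)$. Uniqueness follows from theorem 4.1. ■

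### 4.2 All reversible rules

In this subsection $R$ is constant. One might hope for a longer reversible step by using more information about the search path, such as its curvature.

A *step rule of order $j\ge1$* is a continuous nonnegative function $\Sigma$ of the Gram matrix of $p(0),p'(0),\dots,p^{(j)}(0)$. It is defined for smooth unit speed paths with $\langle p(0),p'(0)\rangle\le0$ and $\|p''(0)\|<1/R$, and it vanishes when $\langle p(0),p'(0)\rangle=0$. The iteration $T_\Sigma$ is (2) with the step $\Sigma(F\circ\gamma_x)$.

**Theorem 4.3** *For a step rule $\Sigma$ of any finite order, the following are equivalent.*

1. *$T_\Sigma$ is a homeomorphism for every problem satisfying (H), whatever $n$ and $q$.*
2. *$T_\Sigma$ is injective for every problem satisfying (H) with $n=1$.*
3. *$\Sigma$ is an order preserving function $\sigma(\xi,\eta)$ of the initial state alone.*

*The maximum curvature step is the pointwise largest rule with these properties.*

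**Proof:** Property 3 implies property 1 by proposition 2.3 and theorem 4.1, and property 1 implies property 2. The last assertion will follow from proposition 2.3. Assume now property 2.

*The function $\nu+\Sigma$ is increasing.* Let $p$ be a smooth descending path on a compact interval, with curvature less than $1/R$. We may suppose $q\ge2$. In a parallel normal frame, its curvature vector is a smooth function with values in the open ball of radius $1/R$. Extend this function to $\mathbb R$, within the same ball, so that it is eventually a nonzero constant. This extends $p$ to a unit speed path $F:\mathbb R\to\mathbb R^q$ which satisfies (H) and eventually runs around a circle. In particular, it has at least two stationary points.

The map $T_\Sigma:\mathbb R\to\mathbb R$ is continuous, including at stationary points, where the step tends to zero. It is injective and has two fixed points, so it is strictly increasing. Hence $\nu+\Sigma$ increases strictly along $p$.

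*Only the state matters.* Take two path germs with curvature less than $1/R$ and the same initial state, with $\xi>0$. Let $\Sigma_1,\Sigma_2$ be their steps. After a linear isometry they lie in the same space and have the same initial point $p_0$ and tangent $v_0$. Write them as graphs

$$t\mapsto p_0+tv_0+g_i(t),\qquad g_i\perp v_0,\qquad g_i(0)=g_i'(0)=0.$$

Near $0$ we have $\|g_i''\|\le\kappa$ for some $\kappa<1/R$.

Let $\beta:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. For small $\delta>0$, define $g$ on $[0,\delta]$ by $g(0)=g'(0)=0$ and

$$g''(t)=(1-\beta(t/\delta))\,g_1''(t)+\beta(t/\delta)\,g_2''(t-\delta).$$

The graph of $g$ is descending, and its curvature is at most $\|g''\|\le\kappa$. Its $j$-jet at $t=0$ is that of the first germ. As $\delta\to0$, its length tends to $0$ and its $j$-jet at $t=\delta$ tends to that of the second germ. The first part of the proof gives $\Sigma_1\le\Sigma_2$, and equality follows by symmetry.

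Thus $\Sigma=\sigma(\xi,\eta)$. Evaluation on straight lines shows that $\sigma$ is continuous, and the first part shows that it is order preserving. ■

**Remark** In the implementation of [2], the radius in (1) is a multiple of the radius of curvature at the current point. With a fixed multiple, theorem 4.3 shows that this rule is not injective on some curve satisfying (H).

Constant damping is a special case. The natural bound for $\operatorname{Hess}f$ on $\{r\le r_0\}$ is $L=1+r_0/R$. The Euclidean threshold $1/L$ remains valid, although $M$ may be positively curved.

**Corollary 4.4** *Assume (H) with constant $R$, and let $r_0>0$ and $0<\alpha\le R/(R+r_0)$. Then $x\mapsto\exp_x(-\alpha\operatorname{grad}f)$ is injective on $\{r\le r_0\}$. For $R/(R+r_0)<\alpha\le1$, this fails on some plane curve satisfying (H).*

**Proof:** Put $a(r)=\min\{\alpha,R/(R+r)\}$ and $\sigma=a(r)\xi$. Along a descending path $a(r)$ does not decrease, so for $|\chi|<1/R$,

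$$(\nu+\sigma)'\ge1-a(r)(1+\chi\eta)>0\qquad\text{a.e.}$$

Hence $T_\sigma$ is a homeomorphism, and it equals the given map on $\{r\le r_0\}$.

For the second claim, take a short descending plane arc in $\{r<r_0\}$, with $\eta$ close to $r_0$, on which $\chi$ passes from a negative value to a value close to $1/R$. Extend it as in the previous proof. The derivative $1-\alpha(1+\chi\eta)$ of the map changes sign on this arc. ■

### 4.3 Straight lines

Let $M$ be open in $\mathbb R^n$, and let $y=-J^+F$ be the Gauss-Newton direction, where $J^+=(J^TJ)^{-1}J^T$. The straight line version of (2), with arclength linearized as in [2, (66)], is

$$T_S(x)=x+\alpha(x)\,y(x),$$

with $\alpha$ given by (13).

**Proposition 4.5** *Suppose $F(0)=0$, and put $Q=J(0)^+F''(0)$. Then*

$$T(x)=O(|x|^3),\qquad T_S(x)=\tfrac12Q(x,x)+O(|x|^3).$$

*If $Q(w,\cdot)$ is invertible for some $w$, then $T_S$ is injective in no neighborhood of $0$, however small $R$ is chosen.*

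**Proof:** Expanding $F(0)$ about $x$ gives

$$F(x)=J(x)x-\tfrac12F''(0)(x,x)+O(|x|^3).$$

Hence $\eta=O(|x|^2)$, $\alpha=1+O(|x|^2)$ and $y=-x+\frac12Q(x,x)+O(|x|^3)$. The geodesic equation gives

$$\exp_x(u)=x+u-\tfrac12J(x)^+F''(x)(u,u)+O(|u|^3).$$

Both expansions follow.

As $t\downarrow0$, the maps $u\mapsto t^{-2}T_S(tu)$ converge locally uniformly to the even map $\frac12Q(u,u)$. This map is a diffeomorphism on each of two small disjoint balls about $w$ and $-w$. By stability of the Brouwer degree, for small $t$ the rescaled map takes the value $\frac12Q(w,w)$ in both balls. ■

## 5 Basins of attraction

We use two classical results.

- A space which is an increasing union of a sequence of open subsets homeomorphic to $\mathbb R^n$ is homeomorphic to $\mathbb R^n$ (Brown [1]).
- Let a smooth local diffeomorphism have a fixed point at which its differential has an eigenvalue of modulus greater than $1$. Then the points whose forward orbits remain in a small neighborhood of the fixed point lie in a $C^1$ disc of dimension at most $n-1$ [10, Theorem III.7].

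The use of the second result follows [4, 5]. A *strict saddle* is a stationary point at which $\operatorname{Hess}f$ has a negative eigenvalue.

**Theorem 5.1** *Assume (H), and let $F$ be proper.*

1. *All cluster points of an orbit of $T$ are stationary. If the stationary points are isolated, every orbit converges.*
2. *Let $\hat x$ be a local minimizer and an isolated stationary point. Its basin $B=\{x:T^jx\to\hat x\}$ is open and homeomorphic to $\mathbb R^n$.*
3. *The points whose orbits converge to strict saddles form a set of Hausdorff dimension at most $n-1$.*

**Proof:** 1. By (7), an orbit stays in a compact sublevel set and $f$ converges along it. A cluster point $x$ therefore satisfies $f(Tx)=f(x)$, so it is stationary by (7). Hence the steps tend to zero, and the set of cluster points is connected. It is a single point when stationary points are isolated.

2. Choose a coordinate ball $V$ about $\hat x$ such that $\bar V$ contains no other stationary point and $f>f(\hat x)$ on $\bar V\setminus\{\hat x\}$. For $f(\hat x)<c<\min_{\partial V}f$, the sets $N_c=V\cap\{f<c\}$ form a basis of neighborhoods of $\hat x$. By (7), a step starting in $N_c$ cannot cross $\partial V$, so $T(N_c)\subset N_c$. Part 1 then gives $N_c\subset B$.

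Thus $B$ is the increasing union of the open sets $T^{-j}(N_c)$, and every compact subset of $B$ is eventually mapped into $N_c$. Take a coordinate ball $V_0$ about $\hat x$ with compact closure in $B$. For some $j\ge1$ we have $T^j(\bar V_0)\subset V_0$, and so

$$B=\bigcup_{i\ge0}T^{-ij}(V_0)$$

is an increasing union. By theorem 4.1 each term is open and homeomorphic to $\mathbb R^n$, and Brown's theorem applies.

3. At a strict saddle $F\ne0$, since $\operatorname{Hess}f=I$ at a zero of $F$. By (14), $T$ is a smooth local diffeomorphism there, and $dT$ has an eigenvalue greater than $1$. Cover the strict saddles by countably many of the neighborhoods described above, with their discs contained in $\{F\ne0\}$. An orbit converging to a strict saddle eventually stays in one of these neighborhoods, so it meets one of the discs. Since $T^{-1}$ is locally Lipschitz on $\{F\ne0\}$, the union of all iterated preimages of the discs has Hausdorff dimension at most $n-1$. ■

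**Remark** Let $F=\Phi-b$, with $\Phi$ a proper smooth immersion. For almost all data $b$, the function $f$ is a Morse function [7, §6]. With $R$ chosen as in (H), every orbit then converges. The parameter space is the disjoint union of one open cell for each local minimizer and a closed set of Hausdorff dimension at most $n-1$.

## 6 Conclusion

For a constant curvature bound, two different requirements lead to the same step. The longest step that never passes a stationary point is also the longest continuous finite-order rule that never merges two starting points. Under (H), the resulting geodesic iteration is invertible on the whole parameter space, and it still converges cubically to zeros of $F$.

These results need exact geodesics and an a priori curvature bound. They do not cover the second order approximation of the geodesic used in the computations of [2].
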